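# Adapting to Many Sources in Nonparametric Classification under Posterior Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Under posterior drift, source distributions share the Bayes classifier of a target but carry signals of unknown strength. With a bounded number of sources, adapting to these strengths is known to cost only logarithmic factors. We determine the optimal adaptive rate, up to logarithmic factors, for any number of sources and any profile of strengths. Adaptation can cost a polynomial factor. When the relative signal exponents are at least $1/2$, the optimal rate is the better of two quantities: the rate of pooling all sources, and the oracle rate plus the *dimension-free* rate of one source. Thus a vanishing fraction of good sources can remove the curse of dimensionality without any target labels. One classifier, given no model parameters, attains the rate for all profiles. We also prove two barriers. The logarithmic loss of the Cai–Wei classifier cannot be removed in general, even for one source. Under the planted clique conjecture, no polynomial-time classifier attains the optimal rate for all profiles.

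## 1 Introduction

*Posterior drift* describes data sources that agree on which label is more likely at each point but disagree on how much more likely it is. Annotators of different skill are one example, and hospitals with different diagnostic equipment are another. Cai and Wei (2021) introduced a nonparametric model of this situation, in which a *relative signal exponent* measures the quality of each source. They found the minimax rate and gave a classifier that attains it, up to logarithms, without knowing the exponents. Appendix A discusses related work.

That theory treats the number of sources as a constant. Often, however, there are many sources, and only a few unidentified ones are useful. For a fixed VC class, Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) showed that adaptation can then fail, and the latter ask for optimal adaptive rates. Their results do not determine what happens under nonparametric posterior drift, where the complexity of the classifier grows with the sample size. To our knowledge, it was not known whether adaptation remains possible there.

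We consider $N$ sources with $n$ samples each. The target has a $\beta$-Hölder regression function on $[0,1]^d$ and margin exponent $\alpha$. We ask:

*What is the best rate attainable without knowing which sources are good? When does it equal the rate of an oracle that knows them?*

**Table 1.** Excess risk, up to logarithms, when $k$ sources have exponent $\gamma\ge1/2$, the others may be pure noise, and there are no target labels. Here $r(x)=(nx)^{-\beta(1+\alpha)/(2\beta\gamma+d)}$ and $r^\circ=n^{-(1+\alpha)/(2\gamma+\alpha)}$. The example has $\alpha=0$, $\beta=\gamma=1$, $d=2$, $k=n^2$ and $N=n^4$.

| Method | Excess risk | Example |
|---|---|---|
| PoolElim (Thm. 3.1) | $\min\{r(k^2/N),\ r(1)\}$ | $n^{-1/4}$ |
| CoverElim (Thm. 4.2) | $\min\{r(k^2/N),\ r(k)+r^\circ\}$ | $n^{-1/2}$ |
| Lower bound (Thm. 2.3) | $\min\{r(k^2/N),\ r(k)+r^\circ\}$ | $n^{-1/2}$ |
| Good sources known | $r(k)$ | $n^{-3/4}$ |

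**Technical challenges.** Without target labels, sources can be checked only against one another. Searching over all sets of $k$ sources at one location cancels the gain from pooling them, so the evidence must be gathered across locations. But a poor source may be very informative in some regions and useless elsewhere. Near the decision boundary, its local averages need not even have the same sign as those of the good sources. We therefore cannot rely on selecting the set that looks best.

### 1.1 Contributions

Section 2 defines a rate $\psi$ by a two-variable optimization problem and proves that it is a lower bound. The bound holds even for learners that know every parameter except the assignment of exponents to sources. It says that when $D$ labels are in doubt, $k$ good sources hidden among $N$ are worth $\max\{\min(k,D),k^2/N\}$ identified ones.

Section 3 analyzes a simple classifier, PoolElim, which consults the target, each single source and the pool of all sources. It attains the value $\max\{1,k^2/N\}$.

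Section 4 presents CoverElim, which matches the lower bound up to logarithms. It learns a short list of source sets that together can decide almost every location that any one set can decide. The result extends to unequal sample sizes.

Section 5 shows that a logarithmic loss is unavoidable for a classifier that adapts to all parameters. It also shows that superpolynomial time is necessary under the planted clique conjecture.

## 2 Model Formulation

Let $Q,P_1,\dots,P_N$ be distributions of $(X,Y)\in[0,1]^d\times\{\pm1\}$. Write $f(x)=\mathbb E_Q[Y\mid X=x]$ and $f_i(x)=\mathbb E_{P_i}[Y\mid X=x]$. The learner receives independent samples: $n\ge1$ points from each $P_i$ and $n_Q\ge0$ points from $Q$. Put
$$M=nN+n_Q,\qquad \ell=\log(eM).$$

Fix $\beta\in(0,1]$, $\alpha\in[0,d/\beta]$, and a *profile* $0<\gamma_1\le\dots\le\gamma_N\le\infty$. We use the convention $u^\infty=0$. Distances and closed balls $B(x,r)$ are in the sup norm. An *instance* satisfies the following conditions for some set $\Omega$ carrying all marginals and some permutation $\pi$ of $[N]$.

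- **(A1) Density.** Each marginal $\mu$ has $\mu(B(x,r))\le C_0r^d$ for all $x,r$. It also has $\mu(B(x,r))\ge r^d/C_0$ for $x\in\Omega$ and $r\le1$.
- **(A2) Smoothness.** $|f(x)-f(x')|\le C_0\|x-x'\|^\beta$ on $\Omega$.
- **(A3) Margin.** $Q(0<|f(X)|\le u)\le C_0u^\alpha$ for $u>0$.
- **(A4) Posterior drift.** $f_i(x)\operatorname{sign}f(x)\ge|f(x)|^{\gamma_{\pi(i)}}/C_0$ for every $x\in\Omega$ with $f(x)\ne0$.

This is the model of Cai and Wei (2021), with the margin condition in the form of Audibert and Tsybakov (2007). Condition (A1) follows from their strong density assumption. A source with exponent $\infty$ is only required not to contradict the target.

The upper bounds hold for every $C_0\ge1$. For the lower bounds we assume $C_0\ge5\cdot4^{d+\alpha}$. Unless stated otherwise, $c,C>0$ depend only on $(d,\alpha,\beta,C_0)$. In particular, they do not depend on $N$ or on the profile.

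**Risk objective.** The excess risk of a classifier $g$ is
$$\mathcal E(g)=\mathbb E_Q\big[|f(X)|\,\mathbf 1\{g(X)\ne\operatorname{sign}f(X)\}\big].$$
The *adaptive minimax risk* is $\mathcal R=\inf_{\hat g}\sup\mathbb E\,\mathcal E(\hat g)$. The supremum is over all instances, and so over all $\pi$. The *oracle risk* $\mathcal R^{\rm or}$ is defined in the same way with $\pi$ fixed.

### 2.1 Lower Bound

Suppose the label is in doubt on $D$ cells of side $h$, on which $|f|\approx h^\beta$. Mislabeling these cells costs about $Dh^{\beta+d}$.

**Definition 2.1 (Adaptive rate).** A pair $(h,D)$ is *admissible* if $0<h\le1$ and $1\le D\le h^{\alpha\beta-d}$. Let
$$\kappa_k(D)=\max\Big\{\min(k,D),\frac{k^2}N\Big\},$$
$$\Phi(h,D)=\max\Big\{n_Qh^{2\beta+d},\ \max_{k\in[N]}n\,\kappa_k(D)\,h^{2\beta\gamma_k+d}\Big\},$$
and
$$\psi=\sup\big\{Dh^{\beta+d}:(h,D)\text{ admissible},\ \Phi(h,D)\le1\big\}.$$
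Define $\Phi^{\rm or},\psi^{\rm or}$ by replacing $\kappa_k(D)$ with $k$. Define $\Phi^{\rm fix},\psi^{\rm fix}$ by replacing it with $\kappa_k(1)$.

The function $\Phi$ bounds the information available per cell.

**Lemma 2.2.** Let $(h,D)$ be admissible, with $1/h$ and $D^{1/d}$ integers and $\Phi(h,D)\le1$. In the construction of Appendix B, let $\sigma$ be the vector of $D$ independent uniform cell labels. Then
$$I(\sigma;\text{data})\le CD\log^2(2N)\,\Phi(h,D).$$

The two terms of $\kappa_k$ have different origins. A source that carries enough information to be recognized is charged for all of it. The other sources contribute only through their average signal, which gives $k^2/N$.

**Theorem 2.3.** For every $n,N,n_Q$ and every profile,
$$\mathcal R\ge\frac{c\,\psi}{\log^4(2N)},\qquad \mathcal R^{\rm or}\ge\frac{c\,\psi^{\rm or}}{\log^4(2N)}.$$

To evaluate the rates, put $r_Q=\max(1,n_Q)^{-\beta(1+\alpha)/(2\beta+d)}$ and
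$$r_k(x)=(nx)^{-\frac{\beta(1+\alpha)}{2\beta\gamma_k+d}},\qquad r_k^\circ=n^{-\frac{1+\alpha}{2\gamma_k+\alpha}}.$$
The minima below range over $k$ with $\gamma_k<\infty$. When $\Phi$ does not depend on $D$, the largest admissible $D$ is optimal. Hence
$$\psi^{\rm or}=\min\{r_Q,\min_kr_k(k)\},\qquad \psi^{\rm fix}=\min\{r_Q,\min_kr_k(\kappa_k(1))\}.$$

**Corollary 2.4.**

(a) If $\gamma_1\ge1/2$, then
$$\psi=\min\Big\{r_Q,\ \min_kr_k(k^2/N),\ \min_k\max\{r_k(k),r_k^\circ\}\Big\}.$$

(b) Suppose $n_Q=0$, $k\le\sqrt N$ exponents equal $\gamma<1/2$, and the rest are infinite. Then
$$\psi=\max\big\{r_k(k),\ n^{-(\beta+d)/(2\beta\gamma+d)}\big\}.$$

In (a), the hardest instance has as many doubtful cells as the margin condition permits. The second term in (b) comes from a single doubtful cell. This change at $\gamma=1/2$ is why Definition 2.1 needs two variables.

## 3 PoolElim: Eliminating Labels with Fixed Groups

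On a region where $f$ has constant sign, the expected label sum of any collection of sources has that sign or is zero. Any such collection can therefore eliminate the wrong label, and we do not need to know in advance which one will.

### 3.1 Algorithm Design of PoolElim

Let $J=\lceil(\log_2M)/d\rceil$. The *scales* are $h=2^{-J},\dots,1/2,1$. At scale $h$, partition $[0,1]^d$ into $h^{-d}$ cubic cells. The *window* of a cell is the concentric closed cube of side $3h$. Write $W_h(x)$ for the window of the cell containing $x$, so that
$$B(x,h)\subseteq W_h(x)\subseteq B(x,2h).$$

A *group* $G$ is a set of sample points, specified by their indices. For a window $W$ of scale $h$, define
$$T(G,W)=\sum_{(X,Y)\in G}Y\,\mathbf 1\{X\in W\},\qquad \theta(G,h)=\ell\sqrt{|G|h^d}+\ell^2 .$$
For a fixed group, write $\tau(G,W)=\mathbb E\,T(G,W)$.

> **Algorithm 1: PoolElim**
>
> **Input:** a query $x$ and a list $\mathcal G_h$ of groups for each scale. The default list contains the target sample, each source sample, and the union of all source samples.
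>
> 1. Go through the scales from finest to coarsest.
> 2. As soon as some $G\in\mathcal G_h$ has $|T(G,W_h(x))|\ge2\theta(G,h)$, return the sign of this statistic. Break ties in a fixed order.
> 3. If this never happens, return $+1$.

Stopping at the first conclusive neighborhood is the rule of Cai and Wei (2021), here applied on a grid.

### 3.2 Risk Analysis of PoolElim

**Theorem 3.1.** With the default lists, $\mathbb E\,\mathcal E(\hat g)\le C\ell^5\psi^{\rm fix}$ on every instance. If $\pi$ is known, and the lists also contain the union of the $k$ best source samples for every $k$, then $\mathbb E\,\mathcal E(\hat g)\le C\ell^5\psi^{\rm or}$.

The proof is in Appendix C.1. With Theorem 2.3, it shows that $\psi^{\rm or}$ is the oracle rate up to logarithms. The example in Table 1 then proves that adaptation can cost a polynomial factor. In that example, $\psi^{\rm fix}$ also exceeds $\psi$ by a polynomial factor. We close this gap by learning the lists.

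## 4 CoverElim: Eliminating Labels with a Learned Cover

### 4.1 High-Level Ideas and Technical Challenges

**A set of $k$ sources overfits fewer than $k$ windows.** There are at most $N^k$ such sets. The probability that a fixed one has large deviations in $k$ given windows is of order $e^{-ck\ell^2}$. So if a set appears conclusive in at least $2k$ windows, it is really conclusive in at least half of them, however it was found.

**Covering the windows.** We repeatedly choose a set that appears conclusive in at least $2k$ windows not yet assigned, and assign those windows to it. When the process stops, only $O(k)$ of the windows that the good set could decide remain unassigned. The good set itself need never be chosen.

**Removing false assignments.** Each chosen set may hold almost $k$ windows by chance. Together, these could include all the windows that matter for the target. We check the assignments on fresh data and repeat the process on the windows that fail. Their number halves in each phase.

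### 4.2 Algorithm Design of CoverElim

Let $R=dJ+1$ and $m=\lfloor n/(2R+1)\rfloor$. Take $2R+1$ disjoint blocks of $m$ points from each source. For $S\subseteq[N]$, let $S^{(j)}$ be the group formed by the $j$th blocks of the sources in $S$.

The mean $\tau(S,W):=\tau(S^{(j)},W)$ does not depend on $j$. Once $h$ and $k=|S|$ are fixed, we abbreviate $\theta=\theta(S^{(j)},h)$.

> **Algorithm 2: CoverElim**
>
> If $m=0$, use PoolElim with the default lists. Otherwise, for each scale $h$ and each $k\in[N]$, let $\mathcal L_{h,k}=\emptyset$ and let $U$ contain all windows of scale $h$. For phases $j=1,\dots,R$:
>
> 1. **Propose.** While some $S$ of size $k$ has $|T(S^{(2j-1)},W)|\ge6\theta$ for at least $2k$ windows $W\in U$, add $S$ to $\mathcal L_{h,k}$, assign these windows to $S$, and remove them from $U$.
> 2. **Discard** the windows left in $U$.
> 3. **Confirm** a window $W$ assigned to $S$ in this phase if $|T(S^{(2j)},W)|\ge4\theta$. The assigned windows that are not confirmed form the new $U$.
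>
> Add the groups $S^{(2R+1)}$, for $S\in\bigcup_k\mathcal L_{h,k}$, to the default list $\mathcal G_h$. Classify with Algorithm 1.

The algorithm uses only the data and the dimension $d$. Step 1 is an exhaustive search.

### 4.3 Risk Analysis of CoverElim

**Lemma 4.1 (Covering).** Suppose $m\ge1$ and $M\ge C$. With probability at least $1-e^{-c\ell^2}$, the following holds for all $h$, $k$ and $S$ with $|S|=k$. Of the windows of scale $h$ with $|\tau(S,W)|\ge7\theta$, all but at most $3kR$ satisfy $|\tau(S',W)|\ge3\theta$ for some $S'\in\mathcal L_{h,k}$.

The lemma assumes nothing about the regression functions. It therefore applies equally to windows that cross the decision boundary.

**Theorem 4.2.** For all parameters, every profile and every instance, CoverElim satisfies $\mathbb E\,\mathcal E(\hat g)\le C\ell^8\psi$. Consequently,
$$\frac{c\,\psi}{\log^4(2N)}\le\mathcal R\le C\psi\log^8(eM).$$

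Both proofs are in Appendix C.2.

**When adaptation is free.** Consider the setting of Table 1 and put
$$k^\circ=n^{(d-\alpha\beta)/(\beta(2\gamma+\alpha))}.$$
The good sources are worth $\max\{\min(k,k^\circ),k^2/N\}$ identified ones. Up to logarithms, adaptation is therefore free exactly when $k\lesssim k^\circ$ or $k\gtrsim N$. For $k^\circ\le k\le\sqrt{Nk^\circ}$, the rate stays at $r^\circ$. On this range it depends on neither dimension nor smoothness, and additional good sources do not improve it.

**Unequal sample sizes.** Sort the sources into classes whose sample sizes lie in $[2^a,2^{a+1})$. Give each class its own profile, with an unknown assignment inside the class. Let $\Phi$ be the maximum of the functions of Definition 2.1 over the classes, each computed with $n=2^a$ and its own number of sources. Let $M$ be the total sample size.

**Corollary 4.3.** In this setting, $c\ell^{-6}\psi\le\mathcal R\le C\ell^8\psi$. The upper bound again requires no model parameters.

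## 5 Barriers to Improvement

We first show that logarithms cannot be removed altogether. For $N=1$ and $n_Q=0$, Cai and Wei (2021) prove that the minimax risk has order $n^{-\beta(1+\alpha)/(2\beta\gamma+d)}$. Their adaptive bound replaces $n$ by $n/\log n$. On part of the parameter space, exactly this loss is necessary.

**Theorem 5.1.** Let $N=1$, $n_Q=0$, $\alpha\beta=d$ and $\beta\gamma<\gamma'<1/2$. Suppose a classifier has worst-case risk at most $n^{-(1+d)/(2\gamma'+d)+o(1)}$ on the class with margin, smoothness and signal exponents $(d,1,\gamma')$. Then, for large $n$, its worst-case risk on the class with exponents $(\alpha,\beta,\gamma)$ is at least
$$c\,(\log n/n)^{\beta(1+\alpha)/(2\beta\gamma+d)},$$
where $c$ may also depend on $\gamma,\gamma'$.

The second barrier is computational. We use the following form of the *planted clique conjecture*. Fix $a<1/2$. No randomized polynomial-time test distinguishes $G(2n,1/2)$ from the same graph with a clique planted on $\lceil4n^a\rceil$ random vertices, with error tending to zero along an infinite sequence of $n$.

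**Theorem 5.2.** Assume this conjecture. Let $\gamma\ge1/2$ and $2\beta\gamma<d-\alpha\beta<d/2$. Let $N=n$ and $n_Q=0$. Let $k=\lfloor n^{1-\alpha\beta/d}\rfloor$ exponents equal $\gamma$, and let the rest be infinite.

Every classifier with polynomial training and evaluation time has worst-case risk at least $n^{-\beta(1+\alpha)/d}/16$ for all large perfect $d$th powers $n$. In contrast, $\psi=O(n^{-\beta(1+\alpha)/d-\epsilon})$ for some $\epsilon>0$.

For example, take $d=10$, $\alpha=6$ and $\beta=\gamma=1$. Then $\psi\asymp n^{-49/60}$, while polynomial time cannot improve on the order $n^{-42/60}$. Appendix D proves both theorems.

## 6 Conclusion

We determined, up to logarithms, the optimal rate of classification under posterior drift from any number of sources of unknown quality. Hidden good sources can be used as effectively as identified ones until their number exceeds the number of doubtful cells. Beyond that point, further improvement comes only from pooling.

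The exact logarithmic factors remain open, and they matter when $N$ is exponential in $n$. The best rate attainable in polynomial time is also open.

## Appendix A. Related Works

**Classification under posterior drift.** The closest work is Cai and Wei (2021). For bounded $N$, the three rates of Definition 2.1 agree with their minimax rate up to constants. Liu, Li and Shang (2020) also impose smoothness on the source. Reeve, Cannings and Samworth (2021) allow more general relations between source and target, and Chen and Feng (2026) study reweighting. Our subject is the dependence on a growing number of sources with different unknown exponents.

**Limits of adaptation with many sources.** Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) prove impossibility results for a fixed VC class under a Bernstein condition on every source. We borrow their device of drawing source types at random. Their hard instances have one doubtful label, whereas our rate is governed by the number of such labels. Chakraborty and Maity (2026) study the cost of adaptation in multi-source parameter estimation.

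**Techniques.**

- Assessing sources by their agreement across items goes back to Dawid and Skene (1979).
- Scanning over row and column subsets, and bounding the $\chi^2$ divergence of a mixture, are standard in submatrix detection (Butucea and Ingster, 2013).
- Wang et al. (2025) let either of two feedback streams eliminate a candidate when the streams share only an ordering. Algorithm 1 combines its groups in the same way.
- Our grid of hard instances follows Audibert and Tsybakov (2007).
- Theorem 5.1 uses the constrained-risk method of Lepski (1990) and Brown and Low (1996).
- Theorem 5.2 is a reduction in the style of Berthet and Rigollet (2013). Similar conversions of edges into samples appear in Ma and Wu (2015) and Hajek, Wu and Xu (2015).

## Appendix B. Proof of Lower Bound

We first record a scaling property. For $\Lambda\ge1$, replacing $h$ by $h\Lambda^{-1/d}$ preserves admissibility and divides $\Phi$ by at least $\Lambda$. Since $\beta\le d$,
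$$(h,D)\text{ admissible and }\Phi(h,D)\le\Lambda\quad\Longrightarrow\quad Dh^{\beta+d}\le\Lambda^2\psi.\tag{1}$$
Also, $\Phi(h,D)\le1$ whenever $h^d\le1/M$, so $\psi\ge M^{-2}$. Both facts hold for the oracle and fixed versions too.

### Proof of Lemma 2.2

**Step 1. Construct the target.** Write $h=1/q$ and $D=b^d$, so that $b\le q$. Index the cells of side $h$ by $z\in[q]^d$. The *core* of a cell is the concentric cube of side $h/2$. Let all marginals be uniform on the union $\Omega$ of the cores. Each core then has mass $h^d$.

The density is $2^d$, so a ball of radius $r$ has mass at most $(4r)^d$. For the lower bound in (A1), consider one coordinate of a ball centered in $\Omega$. Its mass is at least $\min(2r,h)$ and at least $r-2h$, and hence at least $r/4$. The marginal is a product measure, so (A1) holds.

Call the cells $z\in[b]^d$ *active*. On the core of cell $z$, put
$$f=\begin{cases}\sigma_zh^\beta/4&\text{if }z\text{ is active},\\ \big(h(\|z\|-b)\big)^\beta/4&\text{otherwise.}\end{cases}$$
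If $\|z-z'\|=j\ge1$, the two cores are at distance at least $jh/2$. Their values differ by at most $(jh)^\beta/2$. This gives (A2).

We have $Q(|f|\le u)=0$ for $4u<h^\beta$. For $h^\beta\le4u\le1$,
$$Q(|f|\le u)\le\big(bh+(4u)^{1/\beta}\big)^d\le2^d\big(h^{\alpha\beta}+(4u)^{d/\beta}\big)\le2^{d+1}(4u)^\alpha.$$
The bound is trivial for $4u>1$. Thus (A3) holds, even without excluding the set $\{f=0\}$.

**Step 2. Construct the sources.** Let $k_0$ be the least of $1,2,4,\dots$ that exceeds $N/64$. The *types* are $k=1,2,4,\dots,k_0$. Their number $K$ is at most $\log_2(2N)$.

Each source draws its type independently of everything else. Type $k<k_0$ has probability $w_k=16k/N$, and type $k_0$ has the remaining probability. Then $w_{k_0}\ge1/2$, and $w_k\le64k/N$ for every type.

Put $s_k=h^{\beta\gamma_k}$. A source of type $k$ has $f_i=\sigma_zs_k$ on active cores and $f_i=1$ on the other cores.

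Let $\mathcal V$ be the event that each type $k<k_0$ occurs at least $k$ times. Chernoff's bound gives $\mathbb P(\mathcal V^c)\le\sum_{k\ge1}e^{-7k}<1/8$. On $\mathcal V$, assign the ranks $k,\dots,2k-1$ to $k$ sources of type $k$, for each type $k<k_0$. The remaining sources have signal at least $s_{k_0}$ and receive the ranks $k_0,\dots,N$. So (A4) holds on $\mathcal V$.

**Step 3. Bound the information.** Let $p=Dh^d$ be the active mass. As a reference law, use fair labels on the active cores and leave the other labels unchanged. This law depends on neither $\sigma$ nor the types.

The mutual information is at most the average over $\sigma$ of the KL divergence from the data law to the reference law. Given $\sigma$, the source samples are independent mixtures over types, so their divergences add.

A sign with mean $\pm s$ has KL divergence at most $s^2$ from a fair sign. The target therefore contributes at most $n_Qph^{2\beta}\le D\Phi$.

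For the sources, use convexity of KL to split the mixture into the individual types $k<D$ and one component containing all types $k\ge D$. Summed over the sources, a type $k<D$ contributes at most
$$Nw_k\,nps_k^2\le64D\cdot nkh^ds_k^2\le64D\Phi.$$

If there are types $k\ge D$, they include $k_0$, so their total weight $w$ is at least $1/2$. Each has $nps_k^2\le\Phi\le1$. Let $s,s'$ be independent signals drawn from this normalized component.

The likelihood ratio of one point is $1+s\sigma_zY$ on active cores and $1$ elsewhere. The component's $\chi^2$ divergence from the reference law is therefore
$$\mathbb E(1+pss')^n-1\le2np(\mathbb Es)^2,$$
where we used $e^x-1\le2x$ on $[0,1]$. Since KL is at most $\chi^2$, this component contributes at most
$$\frac{2Nnp}{w}\Big(\sum_{k\ge D}w_ks_k\Big)^2\le4\cdot64^2\,KD\sum_{k\ge D}\frac{k^2}N\,nh^ds_k^2\le CK^2D\Phi.$$
The sums are over types. Adding the contributions proves the lemma. ∎

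### Proof of Theorem 2.3

Take an admissible pair $(h_0,D_0)$ with $\Phi(h_0,D_0)\le1$. Let $\Lambda=C\log^2(2N)$ with $C$ large, and set
$$h=1/\lceil\Lambda^{1/d}/h_0\rceil,\qquad D=\lfloor D_0^{1/d}\rfloor^d.$$
This pair is admissible, and $\Phi(h,D)\le1/\Lambda$. Moreover, $Dh^{\beta+d}\ge c\Lambda^{-2}D_0h_0^{\beta+d}$. By Lemma 2.2, $I(\sigma;\text{data})\le D/8$.

Given a classifier, let $\hat\sigma_z$ be its majority label on core $z$, and let $\epsilon_z=\mathbb P(\hat\sigma_z\ne\sigma_z)$. Fano's and Pinsker's inequalities, together with the independence of the $\sigma_z$, give
$$\sum_z2(\tfrac12-\epsilon_z)^2\le\sum_zI(\sigma_z;\text{data})\le D/8.$$
So the expected fraction of wrong active cores is at least $1/4$. The part of this expectation on $\mathcal V$ is at least $1/8$.

Each wrong core adds at least $h^{\beta+d}/8$ to the risk. Hence some valid instance has expected risk at least $Dh^{\beta+d}/64$. Taking the supremum over $(h_0,D_0)$ proves the first claim.

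For the oracle bound, give the source of rank $k$ the signal $s_k$ deterministically, for every $k\in[N]$. The information is then at most
$$n_Qph^{2\beta}+\sum_{k=1}^Nnps_k^2\le D\Phi^{\rm or}\Big(1+\sum_{k=1}^N\frac1k\Big),$$
and the same argument applies. ∎

### Proof of Corollary 2.4

(a) On the curve $D=h^{\alpha\beta-d}$, the objective is $h^{\beta(1+\alpha)}$. The constraint for $k$ becomes
$$n\frac{k^2}Nh^{2\beta\gamma_k+d}\le1\quad\text{and}\quad n\min\big\{kh^{2\beta\gamma_k+d},\,h^{\beta(2\gamma_k+\alpha)}\big\}\le1.$$
Taking the largest feasible $h$ shows that $\psi$ is at least the stated value.

Conversely, let $(h,D)$ be feasible. Its objective is at most $h^{\beta(1+\alpha)}$, which is at most $r_Q$ and at most $r_k(k^2/N)$. If $k\le D$, it is also at most $r_k(k)$. If $k>D$, then
$$Dh^{\beta+d}\le\min\big\{h^{\beta(1+\alpha)},\ h^{\beta(1-2\gamma_k)}/n\big\}\le r_k^\circ.$$
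The last step holds because the first term increases in $h$, the second does not, and they meet at the value $r_k^\circ$.

(b) The constraints reduce to $n\min(k,D)h^{2\beta\gamma+d}\le1$. If $D\ge k$, the objective is at most $r_k(k)$. If $D<k$, then $h\le h_1:=n^{-1/(2\beta\gamma+d)}$, and the objective is at most $h^{\beta(1-2\gamma)}/n\le h_1^{\beta+d}$.

The pair $(h_1,1)$ attains the second value. The pair $h=(nk)^{-1/(2\beta\gamma+d)}$, $D=h^{\alpha\beta-d}$ attains the first. ∎

## Appendix C. Proof of Upper Bounds

All three rates are at least $M^{-2}$, and the excess risk is at most one. We may therefore assume that $M$ exceeds a large constant and ignore events of probability $e^{-c\ell^2}$. For the analysis, relabel the sources so that source $i$ has exponent $\gamma_i$.

### C.1 Risk Upper Bound for PoolElim (Theorem 3.1)

**Step 1. Concentration.** Say that a group $G$ *deviates* on a window $W$ of scale $h$ if $|T(G,W)-\tau(G,W)|>\theta(G,h)$. We claim that, for a fixed group and distinct windows $W_1,\dots,W_k$ of the same scale,
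$$\mathbb P(G\text{ deviates on all of }W_1,\dots,W_k)\le2^ke^{-ck\ell^2}.\tag{2}$$

To see this, fix signs $\xi_1,\dots,\xi_k$ and consider $\sum_a\xi_a(T-\tau)(G,W_a)$. A point lies in at most $4^d$ windows, so this is a sum of independent centered variables bounded by $2\cdot4^d$. By (A1), its variance is at most $Ck|G|h^d$. Bernstein's inequality bounds the probability that it exceeds $k\theta$ by
$$\exp\Big(-c\min\Big\{\frac{k\theta^2}{|G|h^d},\,k\theta\Big\}\Big)\le e^{-ck\ell^2}.$$
A union bound over the signs gives (2).

There are $e^{O(\ell)}$ pairs of a listed group and a window. By (2) with $k=1$, we may assume that no listed group deviates on any window.

**Step 2. When elimination is correct.** For scales $h\le1/2$, let
$$A_h=\{x\in\Omega:\ 4C_0h^\beta<|f(x)|\le4C_0(2h)^\beta\}.$$
Fix $x\in A_h$, and suppose by symmetry that $f(x)>0$. By (A2), $f\ge h^\beta$ on $B(x,2h)\cap\Omega$. By (A4), $\tau(G,W_{h'}(x))\ge0$ for every group and every scale $h'\le h$.

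Since no listed group deviates, the algorithm cannot return $-1$ at any of these scales. Therefore
$$x\in A_h\text{ is labeled correctly if }|\tau(G,W_h(x))|\ge3\theta(G,h)\text{ for some }G\in\mathcal G_h.\tag{3}$$

Let $s(G)\le1$ be the average of $h^{\beta\gamma}$ over the points of $G$. Here $\gamma$ is the exponent of the point's source, and $\gamma=1$ for target points. Conditions (A1) and (A4) give $|\tau(G,W_h(x))|\ge|G|h^ds(G)/C_0^2$. With $C_1=(14C_0^2)^2$, it follows that
$$|G|h^ds(G)^2\ge C_1\ell^2\quad\Longrightarrow\quad|\tau(G,W_h(x))|\ge7\theta(G,h)\text{ for all }x\in A_h.\tag{4}$$

For every $k$, the quantity $|G|h^ds(G)^2$ has the following lower bounds.

| Group | Lower bound |
|---|---|
| Target sample | $n_Qh^{2\beta+d}$ |
| Source $1$ | $nh^{2\beta\gamma_k+d}$ |
| All sources | $n(k^2/N)h^{2\beta\gamma_k+d}$ |
| Sources $1,\dots,k$ | $nkh^{2\beta\gamma_k+d}$ |

**Step 3. Bound the risk.** Let $\Lambda=C_1\ell^2$. If $\Phi^{\rm fix}(h,\cdot)>\Lambda$, then (3) and (4) show that there are no errors in $A_h$. Otherwise, (A3) and (1) with $D=h^{\alpha\beta-d}$ bound the risk on $A_h$ by
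$$Ch^{\beta(1+\alpha)}\le C\Lambda^2\psi^{\rm fix}.$$

Points outside all the $A_h$ have $|f|\le4C_02^{-J\beta}$. They contribute at most $C2^{-J\beta(1+\alpha)}$. Since $2^{-Jd}\le1/M$, this is at most a constant times each of the three rates.

Summing over the $O(\ell)$ scales proves the first claim. Using the last row of the table, and $\Phi^{\rm or}$ in place of $\Phi^{\rm fix}$, proves the second. ∎

### C.2 Risk Upper Bound for CoverElim (Lemma 4.1, Theorem 4.2)

**Step 1. Define the good events.** We use two events.

- $E_1$: for every scale, phase $j$, size $k$ and set $S$ of size $k$, the group $S^{(2j-1)}$ deviates on fewer than $k$ windows.
- $E_2$: no statistic evaluated in a confirmation step deviates, and no group in the final lists deviates on any window.

There are at most $N^k$ sets of size $k$, and at most $(2^dM)^k$ tuples of $k$ windows at a given scale. By (2),
$$\mathbb P(E_1^c)\le(J+1)R\sum_{k\ge1}\big(2^{d+1}NMe^{-c\ell^2}\big)^k\le e^{-c'\ell^2}.$$

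The event $E_2$ involves only $e^{O(\ell)}$ statistics, because $|\mathcal L_{h,k}|\le R\,2^dM$. The pairs checked on block $2j$ are determined by earlier blocks. The learned lists are independent of block $2R+1$, and the default groups are fixed. Applying (2) with $k=1$, conditionally where needed, gives $\mathbb P(E_2^c)\le e^{-c'\ell^2}$.

We work on $E_1\cap E_2$.

**Step 2. Prove the covering lemma.** Fix $h$ and $k$. A set $S'$ chosen in a phase is assigned at least $2k$ windows. By $E_1$, fewer than $k$ of them have $|\tau(S',W)|<5\theta$. By $E_2$, all the others are confirmed.

So $|U|$ at least halves in each phase. Initially $|U|\le2^{dJ}$, and hence $U$ is empty after $R=dJ+1$ phases. Every window is thus eventually confirmed or discarded. By $E_2$, a window confirmed for $S'$ has $|\tau(S',W)|\ge3\theta$.

Now fix any $S$ of size $k$. Consider the windows with $|\tau(S,W)|\ge7\theta$ that are discarded in phase $j$. Fewer than $2k$ of them have $|T(S^{(2j-1)},W)|\ge6\theta$, since the proposal loop stopped. The group $S^{(2j-1)}$ deviates on each of the others, so by $E_1$ there are fewer than $k$ of those.

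Over all phases, at most $3kR$ such windows are discarded. This proves Lemma 4.1.

**Step 3. Bound the risk at one scale.** Let $\Lambda=C_2\ell^3$ with $C_2$ large, and fix $h\le1/2$. If $\Phi(h,1)>\Lambda$, a default group satisfies the premise of (4). By (3), there are then no errors in $A_h$.

Suppose instead that $\Phi(h,1)\le\Lambda$. Define
$$k_*=\min\{k\in[N]:nkh^{2\beta\gamma_k+d}>\Lambda\},\qquad D=\min\{k_*-1,\ h^{\alpha\beta-d}\},$$
with $k_*=\infty$ if the set is empty. We have $k_*\ge2$, so $(h,D)$ is admissible.

For any $k\in[N]$, put $j=\min(k,k_*-1)$. Since $\gamma_k\ge\gamma_j$,
$$n\min(k,D)h^{2\beta\gamma_k+d}\le njh^{2\beta\gamma_j+d}\le\Lambda.$$
The other terms of $\Phi(h,D)$ are at most $\Phi(h,1)$. Hence $\Phi(h,D)\le\Lambda$.

We claim that the misclassified part of $A_h$ has mass at most $C\ell Dh^d$.

*Case $D=h^{\alpha\beta-d}$.* The claim follows directly from (A3).

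*Case $D=k_*-1$.* Here $k_*\le2D\le2h^{-d}$, so the definition of $k_*$ gives $n>\Lambda/2$. Since $R\le C\ell$, this implies $m\ge1$ and $m\ge cn/\ell$.

Let $S=[k_*]$ and $G=S^{(1)}$. For large $C_2$,
$$|G|h^ds(G)^2\ge mk_*h^{2\beta\gamma_{k_*}+d}\ge c\Lambda/\ell\ge C_1\ell^2.$$
By (4), $|\tau(S,W_h(x))|\ge7\theta$ for every $x\in A_h$. Lemma 4.1 and (3) confine the errors in $A_h$ to at most $3k_*R$ cells. Each has mass at most $C_0h^d$, which proves the claim.

On $A_h$ we have $|f|\le Ch^\beta$. By (1), the risk on $A_h$ is therefore at most
$$C\ell Dh^{\beta+d}\le C\ell\Lambda^2\psi.$$

**Step 4. Sum over scales.** There are $O(\ell)$ scales. The points outside all the $A_h$ contribute at most $C\psi$, as in Appendix C.1. The total risk is at most $C\ell^2\Lambda^2\psi\le C'\ell^8\psi$. ∎

### C.3 Unequal Sample Sizes (Corollary 4.3)

There are $O(\ell)$ classes.

For the lower bound, draw the types independently in each class, using that class's size and profile. Giving each source $2^{a+1}$ points can only increase the information. Step 3 of the proof of Lemma 2.2 applies to each class when $\Phi\le1/2$, and the contributions add to at most $CD\ell^3\Phi$. The proof of Theorem 2.3 then applies with $\Lambda=C\ell^3$.

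For the upper bound, keep $2^a$ points per source. Build the default groups and the learned lists separately in each class, and give their union to Algorithm 1. In Step 3 of Appendix C.2, let $k_*$ be the least $k$ for which the defining inequality holds in some class. The bound $\Phi(h,D)\le\Lambda$ holds class by class. Apply the covering lemma in a class that attains $k_*$. The rest of the proof is unchanged. ∎

## Appendix D. Proof of the Barriers

Both proofs use the marginal constructed in Appendix B.

### D.1 Proof of Theorem 5.1

**Step 1. Construct two instances.** Let $h=1/\lceil(n/(\lambda\log n))^{1/(2\beta\gamma+d)}\rceil$, where $\lambda>0$ is a small constant. Use a single active cell, at the origin.

The first instance has the target of Appendix B with $D=1$ and $\sigma=-1$. Its source has $f_1=-h^{\beta\gamma}$ on the active core and $f_1=1$ elsewhere. It belongs to the class $(\alpha,\beta,\gamma)$.

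For the second instance, put $u=\beta\gamma/\gamma'<1$ and $f(x)=(h^u+\|x\|)/2$. Its source has $f_1=h^{\beta\gamma}$ on the active core and $f_1=1$ elsewhere.

This $f$ is Lipschitz and satisfies $Q(|f|\le t)\le(4t)^d$. On the active core, $f\le h^u$, so $f^{\gamma'}\le h^{\beta\gamma}$. The second instance therefore belongs to the class $(d,1,\gamma')$.

For large $n$, the two data laws satisfy
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_2)\le Cnh^{2\beta\gamma+d}\le C\lambda\log n.$$

**Step 2. Compare the risks.** Let $E$ be the event that the classifier outputs $-1$ on at least half of the active core. Its expected risk on the second instance is at least $\mathbb P_2(E)h^{d+u}/4$. For large $n$,
$$h^{d+u}\ge n^{-(d+u)/(d+2\gamma'u)}.$$

Because $\gamma'<1/2$, the ratio $(d+u)/(d+2\gamma'u)$ is strictly increasing in $u$. Its value at $u=1$ is the exponent in the assumed risk bound. Hence $\mathbb P_2(E)\le n^{-\epsilon}$ for large $n$, where $\epsilon>0$ does not depend on $\lambda$.

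By data processing,
$$\mathbb P_1(E)\le\frac{C\lambda\log n+\log2}{\epsilon\log n}\le\frac12$$
for small $\lambda$ and large $n$. The expected risk on the first instance is therefore at least $h^{\beta+d}/16$. Since $\beta+d=\beta(1+\alpha)$, this is the stated bound. ∎

### D.2 Proof of Theorem 5.2

Put $a=1-\alpha\beta/d\in(0,1/2)$. By Corollary 2.4(a), $\psi\le\max\{r_k(k),r_k^\circ\}$. The assumption $ad>2\beta\gamma$ implies
$$\frac{1+a}{2\beta\gamma+d}>\frac1d\quad\text{and}\quad\frac1{\beta(2\gamma+\alpha)}>\frac1d.$$
This proves the claim about $\psi$.

Now let $h=n^{-1/d}$. Suppose a polynomial-time classifier has worst-case risk at most $h^{\beta(1+\alpha)}/16$ for infinitely many perfect $d$th powers $n$. We build a test for planted clique.

**Step 1. Convert the graph into samples.** Identify the first $n$ vertices with the sources and the other $n$ with the cells of side $h$. Let $L=\lceil\log^2n\rceil$ and $s=h^{\beta\gamma}$. Draw the covariates of $L$ independent training sets.

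The total number $r$ of points of a given source in a given cell is binomial with mean $L$. Since $1/s$ is a positive power of $n$, with probability $1-o(1)$ all these counts satisfy $(1+s)^r\le2$. If they do not, answer arbitrarily.

Let $\nu_s$ be the law of a sign with mean $s$. For each source and cell, draw the vector of $r$ labels from
$$\nu_s^{\otimes r}\ \text{ if their edge is present},\qquad 2\nu_0^{\otimes r}-\nu_s^{\otimes r}\ \text{ if it is absent}.$$
The second measure is a probability measure because $(1+s)^r\le2$. Both can be sampled in polynomial time, with exponentially small error, by first drawing the number of positive labels. A fair random edge yields independent fair labels. A clique edge yields independent labels of mean $s$.

For each training set $j$ and cell $z$, draw a fair sign $\xi_z^{(j)}$. Multiply all labels of that training set in that cell by $\xi_z^{(j)}$.

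Train a classifier on each training set, and evaluate it at a fresh uniform point of each core. Cell $z$ *scores* in run $j$ if the output equals $\xi_z^{(j)}$. Declare that a clique is present if some cell scores in at least $2L/3$ runs.

Up to $o(1)$ in total variation, the runs are independent and identically distributed given the location of the clique.

**Step 2. No clique.** The training data are independent of the signs $\xi^{(j)}$. Each cell therefore scores with probability $1/2$ in each run. By Hoeffding's inequality, the test errs with probability at most $ne^{-L/18}+o(1)=o(1)$.

**Step 3. A planted clique.** With probability $1-o(1)$, each half of the vertex set contains between $n^a$ and $5n^a$ clique vertices. Condition on such a clique, and call its cells active.

Run $j$ is then a sample from the following instance. The target has $f=\xi_z^{(j)}h^\beta/4$ on active cores. The clique sources have $f_i=\xi_z^{(j)}s$ on active cores. All other regression values are zero.

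Conditions (A1), (A2) and (A4) hold as in Appendix B. Condition (A3) holds because the active mass is at most $5n^{a-1}=5h^{\alpha\beta}$.

The active mass is also at least $h^{\alpha\beta}$. The assumed risk bound therefore implies that the probability of not scoring, averaged over the active cells, is at most $1/4$. Some active cell thus scores with probability at least $3/4$ in each run. By Hoeffding's inequality, the test detects the clique with probability $1-o(1)$. This contradicts the conjecture. ∎
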